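\documentclass{article}
\usepackage[left=2cm,right=2cm,top=1.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal size--query trade-offs for learned\\ multi-objective bi-level optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}\quad A Multi-Objective Bi-Level Optimization (MOBLO) problem is usually solved many times, from different initial points or for different preferences. This has motivated solvers that are trained on the very problem they will solve. Classical oracle lower bounds do not apply to such solvers. We determine, up to logarithmic factors, how much this training can achieve on nonconvex problems in high dimension. Suppose there are $m\ge2$ objectives and $n$ upper-level variables, and that unlimited training produces a model of $S$ bits. Then finding an $\eps$-Pareto stationary point that dominates a given initial point takes on the order of $\eps^{-2}(1+S/n)^{-1/(m-1)}$ oracle calls. The lower bound holds for every architecture, training method and randomized online algorithm. The upper bound is attained by the single-loop method gMOBA with an archive of its earlier outputs. For solvers that receive a uniformly random preference and gradients of variance $\sigma^2$, the complexity is $(1+\sigma^2\eps^{-2})\eps^{-2}(1+S/n)^{-2/(m-1)}$. The main tool is a smooth hard function, built from isotonic projection, on which every skipped step costs a fixed amount of information.

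\medskip
\noindent\textbf{Keywords}\quad multi-objective, bi-level optimization, learning to optimize, oracle complexity, Pareto stationary

\section{Introduction}

This paper concerns the Multi-Objective Bi-Level Optimization (MOBLO) problem
\begin{equation}\label{MOBLO}
\min_{x\in\R^{n},\,y\in\R^{n_2}}\ (F_1(x,y),\dots,F_m(x,y))\qquad\mathrm{s.t.}\quad y=y^*(x):=\mathop{\rm argmin}_{y'\in\R^{n_2}}f(x,y').
\end{equation}
The upper-level (UL) objectives $F_i$ are smooth and may be nonconvex. The lower-level (LL) objective $f$ is smooth, and strongly convex in $y$.

Yang, Yao, Yin, Zeng and Zhang \cite{yang} introduced a single-loop method for \eqref{MOBLO}, called gMOBA, and proved that its limit points are Pareto stationary. One run gives one trade-off between the objectives, so the method has to be restarted many times. To make the restarts cheaper, they unrolled gMOBA into a network, L2O-gMOBA. Learning to optimize (L2O) normally trains on some problems and tests on others. Their network is instead trained on \emph{one fixed problem} and reused on that problem from new initial points. Preference-conditioned models of the Pareto set \cite{lin,navon} are trained in the same way.

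Such solvers fall outside the usual complexity theory, in which the algorithm starts with no knowledge of the problem. With one objective, training could simply record the answer. With several objectives there are too many answers to record. A small model might still learn step sizes, weights, directions or an update rule that shorten every run. This leads to the following question:

\smallskip
{\it How much faster can a solver become by training on the MOBLO problem itself, and how large must the trained model be?}

\subsection{Main Contributions}

We allow training to be an arbitrary map from the problem to a string of $S$ bits, and we count the oracle calls made afterwards. The results are as follows.
\begin{itemize}
\item \textbf{The law for restarts.} The task is to turn a given initial point into an $\eps$-Pareto stationary point that is no worse in any objective. For $n\ge Cm\eps^{-2}$, the optimal number $K$ of calls satisfies
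\[
\frac{c}{\eps^2}\Big(1+\frac Sn\Big)^{-\frac1{m-1}}-1\ \le\ K\ \le\ \frac{C}{\eps^2}\Big(1+\frac{S}{n\log(1/\eps)}\Big)^{-\frac1{m-1}}+C\log\frac1\eps ,
\]
with constants independent of $m$ (Theorems \ref{thm:upper} and \ref{thm:lower}). The upper bound is attained by gMOBA with an archive, and training consists of running gMOBA on sample initial points. In the worst case, no learned optimizer of the same size is substantially better.

\item \textbf{The law for preferences.} Suppose instead that the input is a uniformly random weight vector and that UL gradients have variance $\sigma^2$. Up to logarithms, the complexity is $(1+\sigma^2\eps^{-2})\eps^{-2}(1+S/n)^{-2/(m-1)}$ in the range $S\le cn\eps^{-(m-1)}$ (Theorem \ref{thm:pref}).

\item \textbf{A hard function that resists training.} We construct a smooth nonconvex function in dimension $n$ with the following property. An algorithm with too few queries solves half of $N$ independent copies with probability at most $e^{-cnN}$ (Lemma \ref{lem:product}). The constant $c$ does not depend on the accuracy, which is what makes both laws sharp in $S$.
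\end{itemize}

\subsection{Related Work}

{\bf Multi-Objective Bi-Level Optimization.}
The method gMOBA combines multi-objective steepest descent \cite{fliege} with the single-loop scheme of \cite{dagreou}. Other gradient-based approaches include \cite{ye,gu,zhang}. Our Lemma \ref{lem:descent} is a quantitative form of the Lyapunov argument in \cite{yang}. The grid count for nondominated vectors that we use is standard for approximate Pareto sets and archives \cite{py,laumanns}. Lemma \ref{lem:net} is a version of the polytope approximation theorem of Dudley and Bronshtein--Ivanov \cite{dudley,bi}.

{\bf Learning to Optimize.}
Guarantees are known for learned warm starts \cite{sambharya} and for learned solution paths \cite{dong}. The closest work is that of Pan, Castellano, Shen and Mallada \cite{pan}; see also \cite{power}. It bounds the offline memory needed in convex parametric optimization, for schemes that predict a solution and then refine it for a fixed number of iterations. Here the objectives are nonconvex, the stored information is arbitrary, and so is the online algorithm. We know of no earlier matching bounds in this setting. Memory--query lower bounds such as \cite{marsden} concern a different resource, namely the working memory of an untrained algorithm.

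{\bf Oracle Lower Bounds.}
Without training, the optimal rates $\eps^{-2}$ and $\sigma^2\eps^{-4}$ were established by Carmon et al.\ \cite{carmon} and Arjevani et al.\ \cite{arjevani}. Multi-objective lower bounds appear in \cite{sampaio}. From \cite{carmon,arjevani} we borrow the gated chain, its random rotation, the radial compression of queries, and the Bernoulli hiding of the last link. For a chain of length $T$, their analysis bounds the chance of a lucky guess by roughly $e^{-cn/T}$, so a union bound tolerates only about $n/T$ bits. The new ingredient here is the isotonic coupling of the links, which removes this factor $T$. Deducing an advice lower bound from a direct product theorem is a known device in complexity theory \cite{aaronson,chung}.

\section{Preliminaries}

Inequalities between vectors are componentwise, $\one$ is the all-ones vector, and $\Delta_m$ is the probability simplex. We take $m\ge2$ and $\eps\in(0,1/2]$. As in the L2O part of \cite{yang}, there are no UL constraints or nonsmooth terms. Put $\varphi_i(x)=F_i(x,y^*(x))$ and $\Phi=(\varphi_1,\dots,\varphi_m)$. Fix a number $\ell$ larger than a suitable absolute constant, and let $B=\{x\in\R^n:\|x\|\le\ell\}$.

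\begin{assumption}\label{ass}\phantom{1}
\begin{enumerate}[(a)]
\item The function $f(x,\cdot)$ is $(1/\ell)$-strongly convex for every $x$.
\item The derivatives $\nabla f$ and $\nabla^2f$ exist and are $\ell$-Lipschitz.
\item Each $F_i$ is nonnegative, and $F_i$ and $\nabla F_i$ are $\ell$-Lipschitz.
\item $\|y^*(0)\|\le\ell$, and $\varphi_i(0)\le\ell$ for every $i$.
\end{enumerate}
\end{assumption}

Parts (a)--(c) are the hypotheses of \cite{yang} with one common constant, and (d) is a normalization. The letters $c,C$ denote positive constants that may change between occurrences. They depend only on $\ell$, except in Section \ref{sec:pref}, where they may also depend on $m$.

An \emph{oracle call} at $(x,y)$ returns all $F_i$ and $\nabla F_i$, together with $f$, $\nabla f$ and $\nabla^2f$. Our algorithms use the Hessian only through $O(m)$ Hessian--vector products per call. With \emph{noise level $\sigma$}, each pair $(F_i,\nabla F_i)$ is replaced by an unbiased estimate with mean squared error at most $\sigma^2$, using fresh randomness at each call. The noisy oracle is regarded as part of the problem.

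\begin{definition}
A point $x$ is $\eps$-Pareto stationary if $\theta(x):=\min_{\lambda\in\Delta_m}\|\sum_i\lambda_i\nabla\varphi_i(x)\|\le\eps$.
\end{definition}

\begin{definition}\label{def:solver}
An $(S,K)$-solver consists of two measurable procedures, which may share a random seed.
\begin{enumerate}[(i)]
\item The training procedure sees the entire problem and the distribution of future inputs. It returns a string of $S$ bits.
\item The online procedure receives that string and one freshly drawn input. It makes at most $K$ adaptive oracle calls at arbitrary points and returns a point of $\R^n$.
\end{enumerate}
Neither procedure is limited in computation or working memory.
\end{definition}

This covers unrolled networks, learned initializations, learned preconditioners and hypernetworks whose trained parameters occupy $S$ bits, followed by any iterative refinement.

\begin{definition}
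In the restart task, the input $x^0$ is drawn from a distribution $\mathcal D$ on $B$. An output $x$ is correct if $\theta(x)\le\eps$ and $\Phi(x)\le\Phi(x^0)$. Let $K_{\rm start}(\eps,S)$ be the least $K$ for which some $(S,K)$-solver with an exact oracle is correct with probability at least $2/3$, for every $\mathcal D$ and every problem satisfying Assumption \ref{ass}.
\end{definition}

The condition $\Phi(x)\le\Phi(x^0)$ is the basic guarantee of a common-descent method. Without it, one stored point would answer every input.

\section{gMOBA with an Archive}

\subsection{Algorithm Formulation}

With all derivatives evaluated at $(x^k,y^k)$, set
\[
d^k_{\varphi_i}=\nabla_xF_i-\nabla^2_{xy}f\,v_i^k,\qquad d^k_{v_i}=\nabla^2_{yy}f\,v_i^k-\nabla_yF_i .
\]
Let $d^k$ be the point of least norm in the convex hull of $d^k_{\varphi_1},\dots,d^k_{\varphi_m}$. In the present setting, the gMOBA iteration of \cite{yang} is
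\begin{equation}\label{gmoba}
y^{k+1}=y^k-\ell^{-1}\nabla_yf,\qquad v_i^{k+1}=v_i^k-\ell^{-1}d^k_{v_i},\qquad x^{k+1}=x^k-\alpha d^k .
\end{equation}
It costs one oracle call. We add a warm-up and a stopping rule.

The \emph{warm-up} keeps $x=x^0$ fixed and performs $\lceil C_1\log(1/\eps)\rceil$ updates of $y$ and the $v_i$, starting from zero. Its result is $(y^0,v^0)$. Then \eqref{gmoba} runs until the first $k$ with
\[
r_k:=\|d^k\|+\|\nabla_yf(x^k,y^k)\|+\max_i\|d^k_{v_i}\|\le c_1\eps .
\]
Denote this index by $\tau(x^0)$ and the corresponding iterate by $z(x^0)$. Algorithm \ref{alg} stores such outputs and reuses them.

\begin{algorithm}[thb]
\caption{gMOBA with an archive}\label{alg}\small
\begin{algorithmic}[1]
\STATE {\bfseries Training:} draw $x_1,\dots,x_M$ independently from $\mathcal D$ and compute $z_j=z(x_j)$;
\STATE store a rounded point $\hat z_j$ with $\|\hat z_j-z_j\|\le c_2\eps^2$ and a label $\hat\Phi_j$ with $\|\hat\Phi_j-\Phi(\hat z_j)\|_\infty\le\eps^2$.
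\STATE {\bfseries Online:} given $x^0$, perform the warm-up and put $\hat\Phi_0=(F_i(x^0,y^0))_{i=1}^m$;
\STATE if $\hat\Phi_j+2\eps^2\one\le\hat\Phi_0$ for some $j\ge1$, return $\hat z_j$; otherwise compute and return $z(x^0)$.
\end{algorithmic}
\end{algorithm}

\subsection{Complexity Analysis}

Let $v_i^*(x)=[\nabla^2_{yy}f]^{-1}\nabla_yF_i$, evaluated at $(x,y^*(x))$. We recall some standard facts.

\begin{lemma}[\cite{ghadimi}; see also {\cite[Section 3.2.1]{yang}}]\label{lem:basic}
We have $\nabla\varphi_i(x)=\nabla_xF_i-\nabla^2_{xy}f\,v_i^*(x)$, with derivatives evaluated at $(x,y^*(x))$. The maps $y^*$, $v_i^*$, $\varphi_i$ and $\nabla\varphi_i$ are $C$-Lipschitz, and $\|v_i^*\|\le C$.
\end{lemma}

In particular, $\theta$ is $C$-Lipschitz, and $0\le\varphi_i<U$ on $B$ for a constant $U$ depending only on $\ell$. The next lemma shows that a long run must decrease every objective by a large amount.

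\begin{lemma}\label{lem:descent}
There are $\alpha,c_0,c_1,C_1>0$, depending only on $\ell$, such that for every $x^0\in B$ the point $z=z(x^0)$ satisfies
\[
\theta(z)\le\eps/2,\qquad \Phi(z)\le\Phi(x^0)-c_0\eps^2\tau(x^0)\one,\qquad\|z\|\le C/\eps .
\]
Moreover, $\tau(x^0)\le C\eps^{-2}$ and $\|\hat\Phi_0-\Phi(x^0)\|_\infty\le\eps^2$.
\end{lemma}

\begin{proof}
Put $\rho=1-\ell^{-2}$, $e_k=\|y^k-y^*(x^k)\|$ and $e_k'=\max_i\|v_i^k-v_i^*(x^k)\|$. By Assumption \ref{ass} and Lemma \ref{lem:basic},
\begin{equation}\label{eq:res}
\big\|d^k_{v_i}-\nabla^2_{yy}f(x^k,y^k)(v_i^k-v_i^*(x^k))\big\|\le Ce_k .
\end{equation}
Since $0\preceq I-\ell^{-1}\nabla^2_{yy}f\preceq\rho I$, it follows that
\[
e_{k+1}\le\rho e_k+C\alpha\|d^k\|,\qquad e'_{k+1}\le\rho e'_k+Ce_k+C\alpha\|d^k\| .
\]
Let $\bar\rho=(1+\rho)/2$ and $E_k=e_k'+Ae_k$, where $A\ge1$ is a large constant. Then
\[
E_{k+1}\le\bar\rho E_k+C\alpha\|d^k\|,\qquad\|d^k_{\varphi_i}-\nabla\varphi_i(x^k)\|\le CE_k .
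\]
Strong convexity and \eqref{eq:res} give $cr_k\le\|d^k\|+E_k\le Cr_k$. Hence $\theta(x^k)\le Cr_k$, and a small $c_1$ ensures $\theta(z)\le\eps/2$.

The least-norm property gives $\langle d^k_{\varphi_i},d^k\rangle\ge\|d^k\|^2$. By smoothness and Young's inequality,
\[
\varphi_i(x^{k+1})-\varphi_i(x^k)\le-\Big(\frac\alpha2-C\alpha^2\Big)\|d^k\|^2+C\alpha E_k^2,\qquad E_{k+1}^2\le\bar\rho E_k^2+C\alpha^2\|d^k\|^2 .
\]
Fix $\alpha$ small and add these inequalities. For every $i$ we obtain
\begin{equation}\label{eq:lyap}
\varphi_i(x^{k+1})+E_{k+1}^2\le\varphi_i(x^k)+E_k^2-cr_k^2 .
\end{equation}
For $k<\tau$ the decrease is at least $2c_0\eps^2$, for some $c_0>0$.

During the warm-up, $E$ starts below a constant and contracts by $\bar\rho$ at each step. A large $C_1$ therefore gives both $E_0^2\le c_0\eps^2$ and the bound on $\hat\Phi_0$. Summing \eqref{eq:lyap} proves the bound on $\Phi(z)$ when $\tau\ge1$, and the case $\tau=0$ is trivial. Since $\varphi_i\ge0$, the same sum gives $\tau\le C\eps^{-2}$ and $\sum_{k<\tau}\|d^k\|^2\le C$. The Cauchy--Schwarz inequality then gives $\|z-x^0\|\le C/\eps$.
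\end{proof}

Choose $c_2$ so that rounding changes $\theta$ by at most $\eps/2$ and each $\varphi_i$ by at most $\eps^2$.

\begin{proposition}\label{prop:archive}
The output of Algorithm \ref{alg} is always correct. For every integer $q\ge1$, its online phase makes at most $C(\eps^{-2}/q+\log(1/\eps))$ calls with probability at least $1-q^{m-1}/(M+1)$.
\end{proposition}

\begin{proof}
Correctness follows from Lemma \ref{lem:descent}, the choice of $c_2$, and the margin $2\eps^2$ in the test.

Write $x_0$ for the online input and $z_0=z(x_0)$. Call $j\in\{0,\dots,M\}$ \emph{bad} if
\[
c_0\eps^2\tau(x_j)\ge U/q+5\eps^2\quad\text{and no $l\ne j$ satisfies }\ \Phi(z_l)\le\Phi(x_j)-5\eps^2\one .
\]
If $\Phi(z_l)\le\Phi(x_0)-5\eps^2\one$, then entry $l$ passes the test in line 4. So the claimed bound holds whenever the index $0$ is not bad.

Let $\kappa_j=\lfloor q\Phi(z_j)/U\rfloor\in\{0,\dots,q-1\}^m$. If $j$ is bad and $\kappa_l\le\kappa_j$ for some $l\ne j$, then Lemma \ref{lem:descent} gives
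\[
\Phi(z_l)\le\Phi(z_j)+(U/q)\one\le\Phi(x_j)-5\eps^2\one,
\]
a contradiction. Hence the vectors $\kappa_j$ of two different bad indices cannot agree in their first $m-1$ coordinates. There are thus at most $q^{m-1}$ bad indices. By exchangeability, the index $0$ is bad with probability at most $q^{m-1}/(M+1)$.
\end{proof}

\begin{theorem}\label{thm:upper}
For $n\ge m$ and every $S\ge0$,
\[
K_{\rm start}(\eps,S)\le\frac{C}{\eps^2}\Big(1+\frac S{n\log(1/\eps)}\Big)^{-1/(m-1)}+C\log\frac1\eps .
\]
\end{theorem}

\begin{proof}
A $c_2\eps^2$-net of a ball of radius $C/\eps$ needs at most $(C\eps^{-3})^n$ points, and a label needs $Cm\log(1/\eps)$ bits. So $S$ bits hold $M=\lfloor S/(Cn\log(1/\eps))\rfloor$ entries. If $M\le1$, use $\tau\le C\eps^{-2}$. Otherwise apply Proposition \ref{prop:archive} with
\[
q=\big\lfloor((M+1)/3)^{1/(m-1)}\big\rfloor\ge(M+1)^{1/(m-1)}/6,
\]
and stop the online phase when its budget is exhausted.
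\end{proof}

\section{Lower Bounds for Trained Solvers}

We now show that Algorithm \ref{alg} is essentially optimal. All constants in this section are absolute.

\subsection{A Chain Without Cheap Shortcuts}

In the chain of \cite{carmon}, each link can be switched on independently of the earlier ones. A solver that knows a few well-spaced links can then advance on several fronts at once. We prevent this by giving the links nonincreasing weights.

Fix smooth nondecreasing functions $\Psi:\R\to[0,1]$ and $\Gamma:\R\to[2,8]$ with the following properties. The function $\Psi$ equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. The derivative $\Gamma'$ has compact support and equals $2$ on $[-1,1]$. For $z\in\R^T$, with the convention $z_0=1$, define
\[
a_l(z)=\Psi(z_{l-1})\Gamma(z_l)-1\in[-1,7],\qquad l=1,\dots,T .
\]
Let
\[
\mathcal M=\{\pi\in\R^T:1\ge\pi_1\ge\dots\ge\pi_T\ge0\},\qquad\Lambda(a)=\max_{\pi\in\mathcal M}\Big\{\langle\pi,a\rangle-\frac12\|\pi\|^2\Big\}.
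\]
The unique maximizer is the Euclidean projection of $a$ onto $\mathcal M$, and it equals $\nabla\Lambda(a)$. For $0\le J\le T$, put
\[
G_J(z)=\Lambda(a_1(z),\dots,a_J(z),0,\dots,0),
\]
and put $G_{-1}=0$. Let $\pi^J(z)$ be the corresponding maximizer. Let $j_J(z)$ be the index of its last positive coordinate, or $0$ if there is none. These objects depend only on $z_1,\dots,z_J$. We write $G$, $\pi$ and $j$ when $J=T$.

\begin{lemma}\label{lem:chain}
The following statements hold.
\begin{enumerate}[(i)]
\item $0\le G\le7T$, $\|\nabla G\|\le C\sqrt T$, and $\nabla G$ is $C$-Lipschitz.
\item If $J\ge j(z)$, then $j_J(z)=j(z)$, $G_J(z)=G(z)$ and $\nabla G_J(z)=\nabla G(z)$.
\item $|G_J-G_{J-1}|+\|\nabla G_J-\nabla G_{J-1}\|\le C$ for $1\le J\le T$.
\item If $1\le i<j=j(z)$, then $\sum_{l=i}^{j-1}z_l^2\ge(j-i)/32$.
\item If $j(z)<T$, then $\|z-\nabla G(z)\|\ge1$.
\end{enumerate}
\end{lemma}

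\begin{proof}
Setting the coordinates after $J$ to zero preserves $\mathcal M$. It follows that $\pi^J_l=0$ for $l>J$, and $\nabla G_J=Da^\top\pi^J$. The Jacobian $Da$ is bidiagonal with bounded entries, so $\|Da\|\le C$.

(i) The first two bounds follow from $0\in\mathcal M\subset[0,1]^T$. For the third, write
\[
\nabla G(z)-\nabla G(z')=Da(z)^\top(\pi(z)-\pi(z'))+(Da(z)-Da(z'))^\top\pi(z').
\]
The first term has norm at most $C\|z-z'\|$, because projections are nonexpansive. Coordinate $l$ of the second term is bounded by $C\sum_{|l'-l|\le1}|z_{l'}-z'_{l'}|$, because $\|\pi\|_\infty\le1$.

(ii) Both $\pi$ and $\pi^J$ lie in the face of $\mathcal M$ on which the coordinates after $J$ vanish. The two objectives agree on this face, so $\pi=\pi^J$. All three claims follow.

(iii) The two arguments of $\Lambda$ differ in one coordinate, by at most $7$. Hence $|G_J-G_{J-1}|\le7$ and $\|\pi^J-\pi^{J-1}\|\le7$.

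(iv) Lowering $\pi_{i+1},\dots,\pi_j$ by the same small amount stays in $\mathcal M$. Optimality gives $\sum_{l=i+1}^j(a_l-\pi_l)\ge0$. Therefore
\[
8\sum_{l=i+1}^j\Psi(z_{l-1})\ge\sum_{l=i+1}^j(a_l+1)\ge j-i .
\]
So at least $(j-i)/8$ of the numbers $z_i,\dots,z_{j-1}$ exceed $1/2$.

(v) If $z_1,\dots,z_{l-1}\ge1$, then $a_1,\dots,a_l\ge1$. In that case $\pi_1=\dots=\pi_l=1$, since raising these coordinates to $1$ is feasible and does not increase the distance to $a$. As $j(z)<T$, there is therefore a first index $l<T$ with $z_l<1$, and $\pi_l=1$. Thus
\[
\partial_lG(z)=\Gamma'(z_l)+\pi_{l+1}\Psi'(z_l)\Gamma(z_{l+1})\ge\Gamma'(z_l).
\]
Both for $z_l<-1$ and for $z_l\in[-1,1)$, this gives $z_l-\partial_lG(z)\le-1$.
\end{proof}

Part (iv) is the key property. To reach link $j$ from link $i$, a query must be correlated with a constant fraction of \emph{all} the links in between.

\subsection{A Direct Product Lemma}

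Let $r=C_0\sqrt T$, with $C_0\ge1$ chosen so that $r\ge1+\sup\|\nabla G\|$. Fix a smooth concave nondecreasing function $\zeta$ on $[0,\infty)$ that is the identity on $[0,1]$ and constant on $[2,\infty)$. For $u\in\R^{n'}$, let $R(u)=r\zeta(\|u\|/r)u/\|u\|$, with $R(0)=0$. Then
\[
R(u)=u\ \text{ if }\|u\|\le r,\qquad\|R\|\le2r,\qquad\|DR\|\le1,\qquad\|D^2R\|\le C/r .
\]
Let $h_r$ be the Huber function, equal to $\|u\|^2/2$ for $\|u\|\le r$ and to $r\|u\|-r^2/2$ otherwise.

Draw independent, uniformly distributed matrices $V_1,\dots,V_N\in\R^{n'\times T}$ with orthonormal columns. Define
\[
P_{\nu,J}(u)=G_J(V_\nu^\top R(u)),\qquad P_\nu=P_{\nu,T},\qquad j^\nu(u)=j(V_\nu^\top R(u)).
\]
By the chain rule, $P_\nu$ also satisfies Lemma \ref{lem:chain}(i). Moreover,
\begin{equation}\label{eq:large}
j^\nu(u)<T\quad\Longrightarrow\quad\|\nabla h_r(u)-\nabla P_\nu(u)\|\ge1 .
\end{equation}
For $\|u\|\le r$, multiply the difference by $V_\nu^\top$ and use Lemma \ref{lem:chain}(v). For $\|u\|>r$, use $\|\nabla h_r\|=r$ and $\|\nabla P_\nu\|\le r-1$.

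Consider the following game, with bits $\xi_1,\dots,\xi_Q$ fixed in advance. At step $k$, a deterministic player adaptively chooses a pair $(\nu,u)$. The player receives $j=j^\nu(u)$ and the value and gradient of $P_{\nu,j-1}$ at $u$. If $\xi_k=1$, the player also receives those of $P_{\nu,j}$, which equal those of $P_\nu$ by Lemma \ref{lem:chain}(ii). Chain $\nu$ is \emph{solved} if some query $(\nu,u)$ with $\xi_k=1$ has $j^\nu(u)=T$.

\begin{lemma}\label{lem:product}
Suppose that $\sum_k\xi_k\le NT/4$ and $n'\ge C(T+Q/N)$. Then every player solves at least $N/2$ chains with probability at most $e^{-cn'N}$.
\end{lemma}

\begin{proof}
\emph{Step 1: jumps.} Keep counters $J_1,\dots,J_N$, initially zero. Suppose that query $k$ is $(\nu,u)$, and put $i=J_\nu$ and $j=j^\nu(u)$. Define the jump $\delta_k=(j-i)_+$. If $\delta_k\ge1$, update $J_\nu$ to $j-1+\xi_k$. The counter thus grows by at most $(\delta_k-1)_++\xi_k$. A solved chain has counter $T$. Solving $N/2$ chains therefore requires
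\begin{equation}\label{eq:jumps}
\sum_{k=1}^Q(\delta_k-1)_+\ge NT/4 .
\end{equation}
Let $v_{\nu,l}$ be column $l$ of $V_\nu$. Whenever $\delta_k\ge2$, Lemma \ref{lem:chain}(iv), applied with $i+1$ in place of $i$, gives
\begin{equation}\label{eq:luck}
\sum_{l=i+1}^{i+\delta_k-1}\langle v_{\nu,l},R(u)\rangle^2\ge\frac{\delta_k-1}{32}.
\end{equation}

\emph{Step 2: a simulation for each jump sequence.} Conditioning on the true jumps would bias the unseen columns. Instead, fix a deterministic sequence $\delta\in\mathbb Z_{\ge0}^Q$ and simulate the game as follows. At query $k$, with $i=J_\nu$, replace the true index $j$ by
\[
j_i(V_\nu^\top R(u))\quad\text{if }\delta_k=0,\qquad\qquad i+\delta_k\quad\text{if }\delta_k\ge1 .
\]
Abort if this index exceeds $T$. Otherwise use it to form the answer and, when $\delta_k\ge1$, to update $J_\nu$ as in Step 1. Let $\mathcal A_\delta$ be the event that the simulation does not abort and satisfies \eqref{eq:luck} at every step with $\delta_k\ge2$.

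If $\delta$ is the true jump sequence, then the simulation coincides with the true game, by Lemma \ref{lem:chain}(ii) and induction on $k$. In that case $\mathcal A_\delta$ occurs. It therefore suffices to sum $\Pr(\mathcal A_\delta)$ over the sequences satisfying \eqref{eq:jumps}.

\emph{Step 3: the cost of one jump.} In the simulation, call the first $J_\nu$ columns of each $V_\nu$ disclosed. Each answer depends only on the columns disclosed after its own update. The next query, and the choice of columns to disclose next, are determined by the columns already disclosed. Given those columns, the remaining columns of $V_\nu$ are therefore uniformly distributed in the orthogonal complement of its first $J_\nu$ columns.

Let $b=\delta_k-1\ge1$. Conditionally on the past, the left side of \eqref{eq:luck} is stochastically dominated by $4r^2X/(X+Y)$. Here $X$ and $Y$ are independent $\chi^2$ variables with $b$ and $n'-i-b\ge n'/2$ degrees of freedom. Put $\lambda=b/(128r^2)\le1$. The conditional probability of \eqref{eq:luck} is at most
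\[
\Pr(X\ge\lambda Y)\le\E e^{X/4}\,\E e^{-\lambda Y/4}\le2^{b/2}(1+\lambda/2)^{-n'/4}\le2^{b/2}e^{-n'\lambda/16}\le e^{-\gamma b},
\]
where $\gamma=n'/(4096C_0^2T)$, and $\gamma\ge2$ by the hypothesis on $n'$. All columns appearing in \eqref{eq:luck} are disclosed at step $k$. Successive conditioning thus gives
\[
\Pr(\mathcal A_\delta)\le\exp\Big(-\gamma\sum_k(\delta_k-1)_+\Big).
\]

\emph{Step 4: summation.} The sum over the sequences satisfying \eqref{eq:jumps} is at most
\[
e^{-\gamma NT/8}\Big(\sum_{d=0}^\infty e^{-\gamma(d-1)_+/2}\Big)^Q\le3^Qe^{-\gamma NT/8}.
\]
Since $\gamma T$ is a constant multiple of $n'$ and $Q\le n'N/C$, this is at most $e^{-cn'N}$.
\end{proof}

\subsection{From Chains to Trained Solvers}

Write $x=(t,u)$ with $u\in\R^{n'}$ and $n'\ge n/2$, and put $s=2\eps$. Let $\chi_1,\dots,\chi_N$ be smooth $[0,1]$-valued functions of $t$ with disjoint compact supports. Suppose that, for some $w\in(0,1]$,
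\begin{equation}\label{eq:scale}
\|\nabla\chi_\nu\|\le1/w,\qquad\|\nabla^2\chi_\nu\|\le1/w^2,\qquad s^2T\le w^2 .
\end{equation}
Define
\begin{equation}\label{eq:H}
H(t,u)=s^2\Big[h_r(u/s)+7T-\sum_{\nu=1}^N\chi_\nu(t)P_\nu(u/s)\Big].
\end{equation}
Near any point at most one term of the sum is nonzero. The $tt$, $tu$ and $uu$ blocks of the almost everywhere Hessian are bounded by $Cs^2T/w^2$, $Cs\sqrt T/w$ and $C$, respectively. So $\nabla H$ is $C$-Lipschitz. We also have
\begin{equation}\label{eq:Hb}
H\ge0,\qquad H(t,0)\le7s^2T,\qquad\|\nabla_tH\|\le7s^2T/w,\qquad\|\nabla H\|\le C .
\end{equation}
Since $s>\eps$, \eqref{eq:large} gives
\begin{equation}\label{eq:force}
\chi_\nu(t)=1\ \text{ and }\ \|\nabla_uH(t,u)\|\le\eps\quad\Longrightarrow\quad j^\nu(u/s)=T .
\end{equation}

Our hard problems have the form
\begin{equation}\label{eq:inst}
\varphi_i(t,u)=\psi_i(t)+H(t,u),\qquad f(x,y)=\tfrac12\|y-x\|^2,\qquad F_i(x,y)=\varphi_i(y).
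\end{equation}
The functions $\psi_i\ge0$ will not depend on the $V_\nu$. The value $\psi_i(0)$ and the Lipschitz constants of $\psi_i$ and $\nabla\psi_i$ will be bounded by absolute constants. Hence Assumption \ref{ass} holds.

To define an oracle with noise level $\sigma$, draw $\xi\sim{\rm Bernoulli}(\omega)$ at each call. In the formulas for $H$ and $\nabla H$, replace the value and gradient of $P_\nu$ by those of
\[
P_{\nu,j-1}+\frac\xi\omega(P_{\nu,j}-P_{\nu,j-1}),
\]
where $j=j^\nu(u/s)$ is held fixed when differentiating. By Lemma \ref{lem:chain}(ii), this is unbiased. By Lemma \ref{lem:chain}(iii) and $s\le w$, its mean squared error is at most $C_2\eps^2(1/\omega-1)$ for some $C_2\ge1$. We take
\begin{equation}\label{eq:omega}
1/\omega=1+\sigma^2/(C_2\eps^2).
\end{equation}
For $\sigma=0$ this is the exact oracle.

\begin{proposition}\label{prop:reduce}
Consider \eqref{eq:inst} with random $V_1,\dots,V_N$, together with $N$ inputs chosen independently of these matrices and of the solver's seed. Suppose that an output $(t,u)$ can be correct for input $\nu$ only if $j^\nu(u/s)=T$. If
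\[
1+20\omega K\le T/4,\qquad n\ge CT/\omega,\qquad N\ge C_3(1+S/n),
\]
where $C$ and $C_3\ge1$ are large constants, then every $(S,K)$-solver is correct on a uniformly chosen one of these inputs with probability at most $3/5$.
\end{proposition}

\begin{proof}
Run the online procedure on all $N$ inputs, with the same trained string and seed and with independent oracle coins. We may assume that each run makes exactly $K$ calls. Each call can be answered by one query in the game. After run $\nu$, append the query $(\nu,u/s)$ with bit $1$, where $(t,u)$ is the output of that run. A correct run then solves its chain. There are $Q=N(K+1)\le NT/\omega$ queries.

By Markov's inequality, with probability at least $19/20$ the bits sum to at most $N(1+20\omega K)\le NT/4$. Fix such bits, the seed and the inputs. These are independent of the $V_\nu$. Each of the $2^S$ strings now defines a deterministic player. By Lemma \ref{lem:product}, the probability that \emph{some} string makes at least $N/2$ runs correct is at most $2^Se^{-cnN/2}\le1/20$. Whichever string training selects, the expected fraction of correct runs is therefore at most $1/2+1/20+1/20$.
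\end{proof}

\subsection{Optimality of the Archive}

It remains to force a solver that starts at the $\nu$-th initial point to solve the $\nu$-th chain. We do this by giving the initial points pairwise incomparable objective vectors.

\begin{theorem}\label{thm:lower}
If $n\ge Cm\eps^{-2}$, then for every $S\ge0$,
\[
K_{\rm start}(\eps,S)\ge\frac c{\eps^2}\Big(1+\frac Sn\Big)^{-1/(m-1)}-1 .
\]
\end{theorem}

\begin{proof}
We may assume $(1+S/n)^{1/(m-1)}\le\eps^{-2}$, since otherwise the claim is empty. Put
\[
N=\lceil C_3(1+S/n)\rceil,\qquad q=\lceil(mN)^{1/(m-1)}\rceil .
\]
Since $m^{1/(m-1)}\le2$, we have $q\le C(1+S/n)^{1/(m-1)}$.

On the grid $\{0,1/q,\dots,1\}^m$, the coordinate sum takes $mq+1$ values. One of them is taken at least $(q+1)^m/(mq+1)\ge q^{m-1}/m\ge N$ times. Choose distinct grid vectors $b_1,\dots,b_N$ with the same sum.

Let $t$ have dimension $\lceil\log_2N\rceil$, which is at most $Cm\log(1/\eps)\le n/2$. By a volume argument, the ball of radius $16$ contains points $t_1,\dots,t_N$ at pairwise distance at least $8$. Let $\chi$ be a $[0,1]$-valued radial function with a fixed smooth profile, equal to $1$ for $\|t\|\le2$ and to $0$ for $\|t\|\ge3$. In \eqref{eq:H} and \eqref{eq:inst}, use
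\[
\chi_\nu(t)=\chi(t-t_\nu),\qquad\psi_i(t)=2-\sum_{\nu=1}^N(2-b_{\nu,i})\,\chi\big(2(t-t_\nu)\big).
\]
Here $w$ is an absolute constant. Take $T=\lfloor c/(q\eps^2)\rfloor$, with $c$ so small that \eqref{eq:scale} holds and $7s^2T<1/q$. If $T<4$, the claim is empty after decreasing its constant. Let $\mathcal D$ be uniform on the points $(t_\nu,0)$.

Suppose that $(t,u)$ is correct for the input $(t_\nu,0)$. By \eqref{eq:Hb}, for every $i$,
\[
\psi_i(t)\le\varphi_i(t,u)\le\varphi_i(t_\nu,0)<b_{\nu,i}+1/q\le2 .
\]
Hence $\|t-t_{\nu'}\|<3/2$ for some $\nu'$. Then $b_{\nu',i}\le\psi_i(t)<b_{\nu,i}+1/q$ for all $i$, so $b_{\nu'}\le b_\nu$. The two sums are equal, so $\nu'=\nu$ and $\chi_\nu(t)=1$.

All objectives have the same $u$-gradient $\nabla_uH$. Thus $\theta(t,u)\le\eps$ implies $\|\nabla_uH(t,u)\|\le\eps$, and \eqref{eq:force} gives $j^\nu(u/s)=T$. Proposition \ref{prop:reduce} applies with $\omega=1$. It shows that success probability $2/3$ on every problem requires $1+20K>T/4$, which proves the claim.
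\end{proof}

\begin{corollary}
Let $n\ge Cm\eps^{-2}$ and $1\le A\le\eps^{-2}$. A solver that handles the restart task in $\eps^{-2}/A$ calls needs $S\ge n((cA)^{m-1}-1)$ bits. A solver with $S\le n$ needs at least $c\eps^{-2}-1$ calls, which is the order of untrained gMOBA.
\end{corollary}

\begin{remark}
L2O-gMOBA learns $m+1$ scalars per layer, and each layer makes one oracle call. Its size does not grow with $n$. At any fixed precision, its worst-case gain in high dimension is therefore at most a constant factor, whatever the training loss. This is consistent with the moderate gains reported in \cite{yang}.
\end{remark}

\section{Preference-Conditioned Solvers}\label{sec:pref}

The training loss used in \cite{yang} draws weights from the uniform distribution ${\rm Dir}(\one)$ on $\Delta_m$. Preference-conditioned models \cite{lin,navon} receive such weights as their input. We now treat this task, with noisy gradients allowed. In addition to Assumption \ref{ass}, we assume here that for every $p\in\Delta_m$ the function $\Phi_p=\langle p,\Phi\rangle$ has a global minimizer $x_p\in B$.

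\begin{definition}
In the preference task, the input is $p\sim{\rm Dir}(\one)$, and an output $x$ is correct if $\|\nabla\Phi_p(x)\|\le\eps$. Let $K_{\rm pref}(\eps,S,\sigma)$ be the least $K$ for which some $(S,K)$-solver is correct with probability at least $2/3$ on every such problem with noise level $\sigma$.
\end{definition}

The exponent doubles for this task, because a stored point serves nearby preferences with a second-order error.

\begin{lemma}\label{lem:net}
For each integer $q\ge1$ there is a set $Z\subset B$ with $|Z|\le q^{m-1}$ such that $\min_Z\Phi_p-\min\Phi_p\le C/q^2$ for every $p\in\Delta_m$.
\end{lemma}

\begin{proof}
Put $Y_p=\Phi(x_p)\in[0,U]^m$, and let $\Pi$ be the orthogonal projection onto $\one^\perp$. The vectors $W_p=\Pi(p-Y_p)$ lie in an $(m-1)$-dimensional cube of side $C$. Divide it into $q^{m-1}$ equal cubes. For each cube that contains some $W_{p'}$, put one such $x_{p'}$ into $Z$. If $W_p$ and $W_{p'}$ lie in the same cube, then $\langle p',Y_{p'}-Y_p\rangle\le0$ gives
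\[
\langle p,Y_{p'}-Y_p\rangle\le\langle p-p',\Pi(Y_{p'}-Y_p)\rangle\le\tfrac14\|W_p-W_{p'}\|^2\le C/q^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:pref}
Put $\varkappa=1+\sigma^2/\eps^2$, and let $n\ge C\varkappa\eps^{-2}$. For every $S\ge0$,
\[
\varkappa\Big[\frac c{\eps^2}\Big(1+\frac Sn\Big)^{-\frac2{m-1}}-1\Big]\le K_{\rm pref}(\eps,S,\sigma)\le C\varkappa\Big[\frac1{\eps^2}\Big(1+\frac S{n\log(1/\eps)}\Big)^{-\frac2{m-1}}+1\Big]\log\frac{1+\sigma}\eps .
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Store the set $Z$ of Lemma \ref{lem:net}, rounded and labelled as in Algorithm \ref{alg}, for the largest $q$ that fits into $S$ bits. Given $p$, start from the entry that minimizes $\langle p,\hat\Phi_j\rangle$. Start from $0$ if no entry fits. The initial gap for $\Phi_p$ is at most
\[
D:=C\Big(1+\frac S{n\log(1/\eps)}\Big)^{-2/(m-1)}+3\eps^2 .
\]

We then use stochastic gradient descent, analysed as in \cite{gl}. At an iterate $x$, take $k$ gradient steps on $f(x,\cdot)$ from $0$, with step $1/\ell$, to obtain $\hat y$. Let $(g_x,g_y)$ be the oracle's estimate of $\sum_ip_i\nabla F_i(x,\hat y)$, and put
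\[
g=g_x-\ell^{-1}\nabla^2_{xy}f(x,\hat y)\sum_{l=0}^{k-1}\big(I-\ell^{-1}\nabla^2_{yy}f(x,\hat y)\big)^lg_y .
\]
This takes $O(k)$ calls. Given $x$, the mean $\bar g$ of $g$ has norm at most $C$, and the variance of $g$ is at most $C\sigma^2$. By Lemma \ref{lem:basic}, $\|\bar g-\nabla\Phi_p(x)\|\le C\rho^k(1+\|x\|)$, where $\rho=1-\ell^{-2}$. For a step size $\alpha\le c$, smoothness gives
\[
\E[\Phi_p(x-\alpha g)\mid x]\le\Phi_p(x)-\frac\alpha2\|\nabla\Phi_p(x)\|^2+\frac\alpha2\|\bar g-\nabla\Phi_p(x)\|^2+C\alpha^2\sigma^2 .
\]
Take $\alpha=c/\varkappa$ and perform $K'=\lceil CD/(\alpha\eps^2)\rceil$ iterations. Since $\alpha(1+\sigma)\le C$, every iterate satisfies $\E\|x\|^2\le C(K')^2$. A uniformly chosen iterate $\hat x$ therefore satisfies
\[
\E\|\nabla\Phi_p(\hat x)\|^2\le\frac{2D}{\alpha K'}+C\rho^{2k}(K')^2+C\alpha\sigma^2\le\frac{\eps^2}3
\]
for $k=\lceil C\log((1+\sigma)/\eps)\rceil$ and suitable constants. Markov's inequality finishes this part.

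\emph{Lower bound.} The vector $\bar p=(p_1,\dots,p_{m-1})$ is uniform on $\Sigma=\{t\in\R^{m-1}:t\ge0,\ \langle\one,t\rangle\le1\}$. Put $q=\lceil C(1+S/n)^{1/(m-1)}\rceil$, and consider the $N$ grid cubes of side $1/q$ contained in $\Sigma$. For large $C$, they cover at least $99\%$ of $\Sigma$, and $N\ge C_3(1+S/n)$.

Let $\eta=1/(100m)$. The \emph{core} of a cube is the concentric cube of side $(1-2\eta)/q$. The cores cover at least $97\%$ of $\Sigma$. Choose $\chi_\nu$ supported in the interior of cube $\nu$ and equal to $1$ on the concentric cube of side $(1-\eta)/q$. The derivative bounds in \eqref{eq:scale} then hold with $w=c/q$. In \eqref{eq:inst}, use
\[
\psi_i(t)=h_3(t)-t_i+\tfrac12\quad(i<m),\qquad\psi_m(t)=h_3(t)+\tfrac12 ,
\]
where $t_i$ is the $i$-th coordinate of $t$. These functions are nonnegative.

Take $T=\lfloor c/(q\eps)^2\rfloor$. As before, we may assume $T\ge4$. For small $c$ we have
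\[
s^2T\le w^2,\qquad\eps+7s^2T/w\le\eta/(2q).
\]
Suppose that $\|\nabla\Phi_p(t,u)\|\le\eps$. Since $\nabla_t\Phi_p=\nabla h_3(t)-\bar p+\nabla_tH$, the bounds \eqref{eq:Hb} give $\|\nabla h_3(t)-\bar p\|\le\eta/(2q)$. In particular $\|\nabla h_3(t)\|<2$, so $\nabla h_3(t)=t$ and
\begin{equation}\label{eq:close}
\|t-\bar p\|\le\eta/(2q).
\end{equation}
Each $\Phi_p$ is coercive, and its $u$-gradient is nonzero for $\|u\|>sr$, where $sr\le C_0$. Together with \eqref{eq:close}, this shows that its minimizers lie in $B$. So the problem is admissible.

If $\bar p$ lies in core $\nu$, then \eqref{eq:close} gives $\chi_\nu(t)=1$, and \eqref{eq:force} gives $j^\nu(u/s)=T$. Apply Proposition \ref{prop:reduce} to $N$ independent inputs, one uniform in each core. If $1+20\omega K\le T/4$, the overall success probability is at most $0.03+3/5<2/3$. Hence $K_{\rm pref}>(T/4-1)/(20\omega)$. Substituting \eqref{eq:omega} and the value of $T$ proves the claim.
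\end{proof}

\section{Conclusion}

We determined how the cost of repeatedly solving a nonconvex MOBLO problem decreases with the size of a model trained on that problem. The decay is polynomial in $1+S/n$, with exponent $1/(m-1)$ for restarts and $2/(m-1)$ for preferences. In both cases a table of solutions followed by a first-order method is optimal up to logarithms among all trained solvers. For restarts, gMOBA itself builds the table.

The results have the following limits. The bounds on $S$ differ by a factor $\log(1/\eps)$, and we have not tracked the LL condition number. The restart lower bound uses a specially chosen distribution of initial points, so it does not settle the Gaussian initialization used in the experiments of \cite{yang}. The table in Theorem \ref{thm:pref} contains global minimizers, and we do not claim that it can be trained efficiently. Finally, all bounds are worst-case, and structured problems may admit much smaller models.

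\end{document}
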